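# Distribution-Independent Learning of Functions of Halfspaces with a Margin Only at the Corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single halfspace can be learned efficiently over any distribution, however close the examples come to its boundary. For an intersection of two halfspaces, the known distribution-independent algorithms either require a margin from both boundaries or take time exponential in a power of the dimension $n$. We show that a margin is needed only where two boundaries meet.

Specifically, we learn any Boolean function of $k$ halfspaces in time $(n/\gamma)^{O(k^3\log(1/\gamma))}$, up to factors polynomial in the bit length and in $1/\epsilon$, provided that no positive example is within distance $\gamma$ of two of the hyperplanes at once. Every example may be exponentially close to a hyperplane, and negative examples need no margin at all. In particular, the intersection of an arbitrary halfspace and a majority function is learnable over every distribution in time $n^{O(\log n)}$. The best previous bound that we know for this class is $2^{O(\sqrt n)}$. The algorithm uses only statistical queries. For constant $k$ and $\gamma$ it runs in polynomial time and implies evolvability with the quadratic loss.

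## 1 Introduction

Many of the mechanisms that one would like to learn or evolve combine a few threshold decisions. One such decision is well understood. Halfspaces are learnable from statistical queries (SQ) over every distribution [4, 9], and hence evolvable with the quadratic loss [11]. Already for the AND of two halfspaces, efficient learnability is one of the oldest open problems in learning theory. The difficulty is that a negative example does not reveal which halfspace rejected it.

The standard way around this difficulty is to embed the examples into a space where the target becomes a single halfspace. Feldman [12] showed that this approach also gives monotone evolvability when the embedding has a large margin. However, good embeddings for a combination of halfspaces are known only under margin assumptions on all of them. This raises the question of how much of the margin is needed by the learning problem and how much only by the embedding.

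### 1.1 Prior Work

Klivans, O'Donnell and Servedio [19] learn functions of a few low-weight halfspaces in quasi-polynomial time. Klivans and Servedio [20] obtain the analogous result for halfspaces with a margin. Both use the polynomials of Beigel, Reingold and Spielman [3], which come from Newman's rational approximation [22]. Diakonikolas, Ma, Ren and Tzamos [8] achieve polynomial time for two halfspaces with a margin when the distribution is *factorizable*, that is, when the relevant subspace is independent of its complement. Patel and Vempala [24] treat polyhedra with many facets, again with a margin from the boundary.

Without a margin, the first subexponential algorithm is due to Alman, Patel and Servedio [1]. It learns functions of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$. For an intersection of two halfspaces the bound was later improved to $2^{O(\sqrt n)}$ [28].

| Assumption | Time | References |
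|---|---|---|
| Both halfspaces have weight at most $W$ | $n^{O(\log W)}$ | [19] |
| Both have margin $\gamma$ | $n\cdot(1/\gamma)^{O(\log(1/\gamma))}$ | [20] |
| Both have margin $\gamma$, factorizable distribution | $\mathrm{poly}(n/\gamma)$ | [8] |
| None | $2^{O(\sqrt n)}$ | [1, 28] |
| One has weight at most $W$, the other is arbitrary | $(nW)^{O(\log(nW))}$ | Corollary 4.6 |
| No positive example is $\gamma$-close to both hyperplanes | $(n/\gamma)^{O(\log(1/\gamma))}$ | Theorem 4.1 |

Table 1: Learning an intersection of two halfspaces. Weights refer to integer weights over the Boolean cube. Factors polynomial in $1/\epsilon$ and the bit length are omitted.

There are strong lower bounds on embeddings. Sherstov [25] proved that an intersection of two halfspaces can have threshold degree $n^{\Omega(1)}$, even when one of them is a majority function. Bun, Mande and Thaler [6] proved that every embedding of intersections of two majorities has dimension $n^{\Omega(\log n)}$. Bun and Juvekar [5] obtained an exponential bound for two general halfspaces. Such bounds do not rule out SQ learning, as Patel [23] showed using a class of DNF formulas. For SQ algorithms themselves, Tiegel [26] proved a lower bound of $n^{\Omega(k)}$ for intersections of $k$ halfspaces.

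### 1.2 Our Results

Call a point a *$\gamma$-corner point* if it is within distance $\gamma$ of at least two of the $k$ hyperplanes. The usual margin assumption removes a slab around each hyperplane. Excluding corner points removes only the places where two slabs cross.

Our main result (Theorem 4.1) is an SQ algorithm that, for every distribution and every Boolean function of $k$ halfspaces, reaches error
$$\max\{\epsilon,\ 256\,n^k\eta\},$$
where $\eta$ is the probability of a positively labeled $\gamma$-corner point. Its running time is $(n/\gamma)^{O(k^3\log(1/\gamma))}$ times a polynomial in $1/\epsilon$ and the bit length. We derive three consequences.

- Over the Boolean cube, any function of one arbitrary halfspace and polylogarithmically many halfspaces of polynomial weight is learnable distribution-independently in quasi-polynomial time. For a halfspace and a majority the time is $n^{O(\log n)}$, the same as the bound of [19] for two majorities.
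- For every distribution and every choice of normal vectors, the target becomes learnable in quasi-polynomial time after an inverse-polynomial random perturbation of all thresholds but one.
- For constant $k$ and $\gamma$, functions without positive corner points are evolvable distribution-independently with the quadratic loss.

We do not resolve the unrestricted problem of learning two halfspaces. The theorem does locate its hard instances. A family that needs more than quasi-polynomial time must place non-negligible mass extremely close to both hyperplanes at once. When all the halfspaces have a margin, the algorithm of [20] remains faster than ours.

The proof does not try to represent the target as a halfspace. Let $s_1,\ldots,s_k$ be the linear forms. Away from the corners at most one of them is small, although which one may change from point to point. The sign of the small form is determined by the signs of the others and the sign of the product $s_1\cdots s_k$. This product is a *single* linear form in $x^{\otimes k}$, so rescaling that space gives it a margin on an $\Omega(n^{-k})$ fraction of the distribution. We show that a margin on such a small fraction suffices. There is a polynomial that agrees with the label on this fraction and whose errors elsewhere are too small in magnitude to cancel the gain. The resulting correlation drives the clipped additive update of [12].

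The rescaling step follows ideas of Forster [13] and Dunagan and Vempala [9], in a gradient form close to that of Artstein-Avidan, Kaplan and Sharir [2]. Margins on a fraction of the data were used for learning in [1, 7]. Our polynomial builds on those of [3, 14, 22], and the random features are those of Kar and Karnick [17]. The new steps are the rescaling of the product of the forms and the correlation bound under a partial margin (Lemma 3.1).

## 2 Preliminaries

We write $[k]=\{1,\ldots,k\}$ and let $B_n$ be the Euclidean unit ball in $\mathbb R^n$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the operator norm for matrices. For a function $\phi$ and distribution $D$, let $\|\phi\|_D^2=\mathbf E_D[\phi^2]$. Logarithms written $\log$ are binary. As in [12], $P_1(t)$ denotes the point of $[-1,1]$ nearest to $t$. The *weight* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative.

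Throughout, $n,k\ge2$. A *function of $k$ halfspaces* over $B_n$ has the form
$$f(x)=g\big(\mathrm{sign}(s_1(x)),\ldots,\mathrm{sign}(s_k(x))\big),\qquad s_i(x)=\langle w_i,x\rangle,$$
where $\|w_i\|\le1$ and $g:\{-1,1\}^k\to\{-1,1\}$. Neither $g$ nor the $w_i$ are known to the learner. Thresholds are handled by mapping $x$ to $(x,1)/\sqrt2$, which changes margins by a constant factor.

**Definition 2.1** *Fix a representation of $f$ as above and a distribution $D$ over $B_n$.*

- *The representation has* precision *$b\ge1$ if $\mathbf E_D[\log(1/|s_i(x)|)]\le b$ for every $i$.*
- *A point $x$ is a* $\gamma$-corner point *if $|s_i(x)|<\gamma$ for at least two indices $i$.*
- *The* corner mass *is $\eta_\gamma=\mathbf{Pr}_D[f(x)=1\text{ and }x\text{ is a }\gamma\text{-corner point}]$.*

Precision plays the role of bit length, since a margin of $2^{-b}$ already gives precision $b$. Finite precision implies that all $s_i(x)$ are nonzero with probability one.

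### 2.1 The Statistical Query Learning Model

In the model of Kearns [18], the learner submits a function $\psi:B_n\times\{-1,1\}\to[-1,1]$ and receives an arbitrary value within *tolerance* $\tau$ of $\mathbf E_D[\psi(x,f(x))]$. We allow the range $[-2,2]$, which changes the tolerance by a factor of two. The *error* of a hypothesis is the probability under $D$ that it differs from $f$.

An algorithm has *complexity* $T$ if its running time, the inverse of its tolerance, and the time to evaluate its queries and hypothesis are all at most $T$. Such an algorithm can be simulated from random examples with polynomial overhead, even under random classification noise [18]. We count arithmetic operations and discuss rounding in Remark 4.5.

### 2.2 Evolvability

In Valiant's model [27], a hypothesis changes by random mutations, which are selected according to their empirical loss. We refer to [11, 12] for the definitions. We need only the following result, and only in Corollary 4.8.

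**Theorem 2.2 ([11])** *Every concept class that is SQ learnable over all distributions with complexity polynomial in $n$ and $1/\epsilon$ is evolvable distribution-independently with the quadratic loss.*

## 3 Correlation from a Partial Margin

In this section we prove the two structural facts behind the algorithm. The first concerns only real random variables. In its application, $u$ will be a rescaled version of $s_1\cdots s_k$.

**Lemma 3.1** *Let $k\ge2$, $a\ge1$ and $h\ge k$ be integers and let $m=16hk^2a^2$. Let $s_1,\ldots,s_k,u$ be random variables with values in $[-1,1]\setminus\{0\}$ such that $\mathrm{sign}(u)=\prod_i\mathrm{sign}(s_i)$. Let $y=g(\mathrm{sign}(s_1),\ldots,\mathrm{sign}(s_k))$ for some $g:\{-1,1\}^k\to\{-1,1\}$.*

*Call an outcome* good *if $|u|\ge2^{-ha}$ and at most one $i$ has $|s_i|<2^{-a}$. If the good outcomes have probability at least $2^{-2ha-3}$, then some monomial $M$ of degree at most $m$ satisfies*
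$$|\mathbf E[y\cdot M(s_1,\ldots,s_k,u)]|\ge2^{-2m}.$$

**Proof:** Let $J=4ka$, so that $m=hJ^2$. Define
$$p(t)=\prod_{j=0}^{J-1}\left(\frac{t+2^{-j}}2\right)^{2h},\qquad q(t)=\prod_{j=0}^{J-1}\left(\frac{t+2^{-hj}}2\right)^{2}.$$
Both polynomials have weight at most 1. Comparing factor by factor, for $t\in[0,1]$ we have
$$0\le p(-t)\le p(t)\le1,\quad 0\le q(-t)\le q(t)\le1,\quad p(t)\ge(t/2)^{2hJ},\quad q(t)\ge(t/2)^{2J}.\tag{1}$$

If $t\in[2^{-J},1]$, then $2^{-j-1}\le t\le2^{-j}$ for some $0\le j<J$. For this $j$ we have $(2^{-j}-t)/(2^{-j}+t)\le1/3$, and so
$$p(-t)\le9^{-h}p(t).\tag{2}$$
If $t\in[2^{-hJ},1]$, then $\rho=2^{hj}t$ lies in $[2^{-h},1]$ for some $0\le j<J$. Since $((1-\rho)/(1+\rho))^2\le1-\rho$, we get
$$q(-t)\le(1-2^{-h})\,q(t).\tag{3}$$
Thus $p$ distinguishes the two signs strongly over a short range, while $q$ distinguishes them weakly over a long range.

For each $i\in[k]$ we define polynomials that use $u$ in place of $s_i$:
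$$S_i=\sum_{\sigma\in\{-1,1\}^k}g(\sigma)\,q(\sigma_1\cdots\sigma_k\,u)\prod_{j\ne i}p(\sigma_js_j),\qquad Q_i=S_i\cdot u^{2J}\prod_{j\ne i}s_j^{2hJ}.$$
Let $Q=\frac1{k2^k}\sum_iQ_i$. Then $Q$ has weight at most 1 and degree at most $4J+4hJ(k-1)\le4hJk\le m$.

Fix an outcome. Call $i$ *safe* if $|u|\ge2^{-hJ}$ and $|s_j|\ge2^{-J}$ for all $j\ne i$. Suppose that $i$ is safe. Let $\sigma^*$ be the vector of signs of the $s_j$, and let $\Lambda=q(|u|)\prod_{j\ne i}p(|s_j|)$. The terms of $yS_i$ are of three kinds.

- The term $\sigma=\sigma^*$ equals $\Lambda$.
- The term in which only the $i$-th sign is flipped has absolute value at most $(1-2^{-h})\Lambda$, by (3).
- Every other term has a wrong sign at some $j\ne i$. Its absolute value is at most $9^{-h}\Lambda$, by (1) and (2).

Since $h\ge k$, it follows that
$$yS_i\ge(2^{-h}-2^k9^{-h})\Lambda\ge2^{-h-1}\Lambda.\tag{4}$$
In particular $yQ_i\ge0$ whenever $i$ is safe.

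If $i$ is not safe, the monomial multiplying $S_i$ is at most $2^{-2hJ^2}=2^{-2m}$. As $|S_i|\le2^k$, we get $|Q_i|\le2^k2^{-2m}$. Hence at every outcome the unsafe indices together contribute at least $-2^{-2m}$ to $yQ$.

At a good outcome there is an $i$ such that $|s_j|\ge2^{-a}$ for all $j\ne i$, and this $i$ is safe. By (1),
$$u^{2J}q(|u|)\ge(u^2/2)^{2J}\ge2^{-6haJ},\qquad s_j^{2hJ}p(|s_j|)\ge(s_j^2/2)^{2hJ}\ge2^{-6haJ}\quad(j\ne i).$$
The product of these $k$ bounds is $2^{-6haJk}=2^{-3m/2}$. By (4), $yQ_i\ge2^{-h-1-3m/2}$.

Taking expectations and using $k2^k\le2^{2k}$, we obtain
$$\mathbf E[yQ]\ge2^{-2ha-3}\cdot2^{-2k}\cdot2^{-h-1-3m/2}-2^{-2m}.$$
Since $h\ge k\ge2$, we have $2ha+h+2k+5\le8ha\le m/2$. The first term is therefore at least $2\cdot2^{-2m}$, and $\mathbf E[yQ]\ge2^{-2m}$. As $Q$ has weight at most 1, one of its monomials has the required correlation. ∎

### 3.1 Rescaling with Statistical Queries

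We now show how to give an unknown linear form a margin on a noticeable fraction of a distribution. The procedure produces a list of linear maps, at least one of which works. It does not need to know which.

Let $\xi$ be a random vector in $B_d$ that is nonzero with probability one, and let $\delta=1/(24d)$. Start with $A_0=I$. Given $A_t$, define
$$z_t=\frac{A_t\xi}{\|A_t\xi\|},\qquad\Sigma_t=\mathbf E[z_tz_t^\top].$$
Take any symmetric matrix $\hat\Sigma_t$ with $\|\hat\Sigma_t-\Sigma_t\|\le\delta$, and set
$$A_{t+1}=(I-\hat\Sigma_t/4)\,A_t.\tag{5}$$
The eigenvalues of $\hat\Sigma_t$ lie in $[-\delta,1+\delta]$, so every $A_t$ is invertible.

**Lemma 3.2** *Let $v\in B_d$ satisfy $\mathbf E[\ln(1/|\langle v,\xi\rangle|)]\le L$. There are an integer $0\le t\le16dL$ and a unit vector $\bar v$ such that $u=\langle\bar v,z_t\rangle$ has the same sign as $\langle v,\xi\rangle$ and*
$$\mathbf{Pr}\left[|u|\ge\frac1{4\sqrt d}\right]\ge\frac1{16d}.$$

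**Proof:** Let $v_t=(A_t^\top)^{-1}v$ and $\bar v_t=v_t/\|v_t\|$. Then $\langle v_t,A_t\xi\rangle=\langle v,\xi\rangle$, so $u_t=\langle\bar v_t,z_t\rangle$ has the required sign for every $t$. Consider the potential
$$\Psi_t=\ln\|v_t\|^2+\mathbf E[\ln\|A_t\xi\|^2].$$
We have $\Psi_0\le0$, and the Cauchy–Schwarz inequality gives $\Psi_t\ge-2L$ for all $t$.

Write $K=I-\hat\Sigma_t/4$. Since $\Sigma_t$ is positive semidefinite with trace 1, every unit vector $z$ satisfies $\|\hat\Sigma_tz\|^2\le2z^\top\Sigma_tz+2\delta^2$. Hence
$$\|Kz\|^2=1-\tfrac12z^\top\hat\Sigma_tz+\tfrac1{16}\|\hat\Sigma_tz\|^2\le1-\tfrac38z^\top\Sigma_tz+\delta.$$
Also $\mathbf E[z_t^\top\Sigma_tz_t]=\mathrm{tr}(\Sigma_t^2)\ge1/d$. Therefore
$$\mathbf E[\ln\|Kz_t\|^2]\le-\frac3{8d}+\delta.\tag{6}$$

For $\lambda\in[-\delta,1+\delta]$ we have $(1-\lambda/4)^{-2}\le1+\lambda+\delta$, because the left side is convex and the inequality holds at both endpoints. Applying this to the eigenvalues of $\hat\Sigma_t$ gives
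$$\ln\|K^{-1}\bar v_t\|^2\le\bar v_t^\top\hat\Sigma_t\bar v_t+\delta\le\mathbf E[u_t^2]+2\delta.\tag{7}$$

The left sides of (6) and (7) add up to $\Psi_{t+1}-\Psi_t$. If $\mathbf E[u_t^2]<1/(8d)$, this difference is at most $-1/(8d)$. The potential cannot drop by more than $2L$ in total, so some $t\le16dL$ has $\mathbf E[u_t^2]\ge1/(8d)$. Since $u_t^2\le1$, for this $t$ we have $u_t^2\ge1/(16d)$ with probability at least $1/(16d)$. ∎

## 4 Learning Functions of Halfspaces

We can now prove the main result.

**Theorem 4.1** *There is a randomized SQ algorithm with the following guarantee. Let $f$ be a function of $k$ halfspaces over $B_n$, and let $D$ be any distribution over which its representation has precision $b$. Given $n,k,b$ and $\gamma,\epsilon\in(0,1/2]$, with probability at least $1-\epsilon$ the algorithm outputs a hypothesis of error at most*
$$\max\{\epsilon,\ 256\,n^k\eta_\gamma\}.$$
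*Its complexity is $(n/\gamma)^{O(k^3\log(1/\gamma))}\cdot\mathrm{poly}(b/\epsilon)$.*

Lemma 3.1 provides a correlated monomial in unknown linear forms. The next lemma lets us find a substitute by random sampling, without expanding that monomial in coordinates.

**Lemma 4.2** *Let $0\le\ell\le m$, and let $y_1(x),\ldots,y_\ell(x)$ be vector-valued functions of norm at most 1. Let $e(x)$ be a real function with $R=\mathbf E_D[|e|]>0$. Suppose that the tensor $\mu=\mathbf E_D[e\cdot y_1\otimes\cdots\otimes y_\ell]$ has norm at least $2^{-2m}R$. For independent uniform sign vectors $r=(r_1,\ldots,r_\ell)$ define*
$$\chi_r(x)=P_1\Big(2^{-3m-1}\prod_{j\in[\ell]}\langle r_j,y_j(x)\rangle\Big).\tag{8}$$
*Let $\kappa=2^{-5m-3}$. With probability at least $\kappa^2$ over $r$, we have $|\mathbf E_D[e\chi_r]|\ge\kappa R$.*

Empty products equal 1, so for $\ell=0$ the tensor $\mu$ is the number $\mathbf E_D[e]$.

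**Proof:** Let $F_r(x)=\prod_j\langle r_j,y_j(x)\rangle$ and $H=2^{3m+1}$. Write $\|\cdot\|_r$ for the $L_2$ norm over the choice of $r$. The entries of $r_1\otimes\cdots\otimes r_\ell$ are orthonormal random variables, so
$$\big\|\mathbf E_D[eF_r]\big\|_r=\|\mu\|\ge2^{-2m}R.$$

A uniform sign vector $r_j$ satisfies $\mathbf E[\langle r_j,y\rangle^4]\le3\|y\|^4$. Thus $\mathbf E_r[F_r(x)^4]\le3^\ell$ for every $x$. Since $|F_r-H\chi_r|\le F_r^2/H$, we obtain
$$\|F_r(x)-H\chi_r(x)\|_r\le3^{\ell/2}/H\le2^{-2m-1}.$$

Let $c(r)=\mathbf E_D[e\chi_r]/R$. By Minkowski's inequality, $H\|c\|_r\ge2^{-2m}-2^{-2m-1}$, that is, $\|c\|_r\ge2\kappa$. As $|c|\le1$, the event $|c|\ge\kappa$ has probability at least $3\kappa^2$. ∎

**Proof of Theorem 4.1:** Set
$$d=n^k,\qquad a=\lceil\log(1/\gamma)\rceil,\qquad h=\max\left\{k,\left\lceil\frac{\log(4\sqrt d)}a\right\rceil\right\},\qquad m=16hk^2a^2.$$
Then $2^{-ha}\le1/(4\sqrt d)$ and $ha=O(k\log(n/\gamma))$. Consequently
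$$d^2\le2^m=(n/\gamma)^{O(k^3\log(1/\gamma))}.\tag{9}$$
The remaining parameters are
$$\kappa=2^{-5m-3},\qquad\alpha=\frac{\kappa\epsilon}2,\qquad T=\left\lceil\frac{128dkb}\epsilon\right\rceil,\qquad N=\left\lceil\kappa^{-2}\ln\frac2{\alpha^2\epsilon}\right\rceil.$$
All queries have tolerance $\tau=\kappa\epsilon/8$.

The algorithm maintains a function $\phi:B_n\to[-1,1]$, initially zero. For the current $\phi$, let
$$R=\mathbf E_D[|f-\phi|],\qquad\omega(x)=(1-\phi(x))\cdot\mathbf 1[f(x)=1],\qquad R_+=\mathbf E_D[\omega].$$
When $R_+>0$, let $D_+$ be the distribution with density $\omega/R_+$ relative to $D$. One round consists of three steps.

1. **Rescale.** Obtain an estimate $\hat R_+$ of $R_+$. If $\hat R_+\ge\epsilon/8$, run (5) for $T$ steps on $\xi=x^{\otimes k}$ with $x\sim D_+$. Otherwise set $A_0=\cdots=A_T=I$. In either case let $z_t(x)=A_tx^{\otimes k}/\|A_tx^{\otimes k}\|$, with $z_t(0)=0$.

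2. **Sample candidates.** For every $t\le T$ and all integers $i,j\ge0$ with $i+j\le m$, form the list consisting of $i$ copies of $z_t(x)$ followed by $j$ copies of $x$. Draw $N$ independent functions (8) for this list.

3. **Update.** Estimate $\mathbf E_D[(f-\phi)\chi]$ for every candidate $\chi$. If some estimate $\hat c$ has $|\hat c|\ge3\kappa\epsilon/4$, use that candidate to replace $\phi$ by $P_1(\phi+\alpha\,\mathrm{sign}(\hat c)\,\chi)$ and begin a new round. Otherwise output $\mathrm{sign}(\phi)$.

We first check that step 1 can be implemented. The matrix $\Sigma_t$ equals $\mathbf E_D[\omega z_tz_t^\top]/R_+$. We query the entries of the numerator on and above the diagonal and divide by $\hat R_+$. The entries of $\Sigma_t$ have absolute value at most 1, so each is estimated to within $2\tau/\hat R_+\le2\kappa$. The error in operator norm is at most $2d\kappa$, which is less than $1/(48d)$ by (9).

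The main claim is that a round is unlikely to stop the algorithm while the residual is large.

**Lemma 4.3** *If $R\ge\max\{\epsilon,256d\eta_\gamma\}$ at the start of a round, then the round makes an update with probability at least $1-\alpha^2\epsilon/2$.*

**Proof:** We show that, whatever the oracle answers in step 1, some list in step 2 satisfies the hypothesis of Lemma 4.2 with $e=f-\phi$. We use the identity $f-\phi=f\cdot|f-\phi|$.

If $R_+<R/4$, then $|\mathbf E_D[f-\phi]|=R-2R_+\ge R/2$, and the empty list works.

Suppose now that $R_+\ge R/4$. Then $\hat R_+\ge\epsilon/8$, so the rescaling is carried out. The distribution $D_+$ is supported on positive examples, and its density relative to $D$ is at most $8/R\le8/\epsilon$. Let $v=w_1\otimes\cdots\otimes w_k$. Then $\langle v,x^{\otimes k}\rangle=s_1(x)\cdots s_k(x)$, and so
$$\mathbf E_{D_+}\big[\ln(1/|\langle v,x^{\otimes k}\rangle|)\big]\le8kb/\epsilon.$$
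By Lemma 3.2 there are $t\le T$ and a unit vector $\bar v$ such that $u(x)=\langle\bar v,z_t(x)\rangle$ satisfies $|u|\ge2^{-ha}$ with $D_+$-probability at least $1/(16d)$. By its construction, $u(x)$ has the sign of $s_1(x)\cdots s_k(x)$ at every point of $B_n$, including the negative examples.

The $\gamma$-corner points have $D_+$-probability at most $8\eta_\gamma/R\le1/(32d)$. Since $2^{-a}\le\gamma$, the outcome $(s_1,\ldots,s_k,u)$ is good, in the sense of Lemma 3.1, with $D_+$-probability at least $1/(32d)$.

Let $D'$ have density $|f-\phi|/R$ relative to $D$. As measures, $D'\ge(R_+/R)D_+\ge D_+/4$. The good outcomes therefore have $D'$-probability at least $1/(128d)\ge2^{-2ha-3}$. Lemma 3.1, applied over $D'$, gives a monomial $M=u^is_1^{j_1}\cdots s_k^{j_k}$ of degree at most $m$ with
$$|\mathbf E_D[(f-\phi)M]|=R\cdot|\mathbf E_{D'}[fM]|\ge2^{-2m}R.$$
With $j=j_1+\cdots+j_k$, we can write
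$$M=\big\langle\bar v^{\otimes i}\otimes w_1^{\otimes j_1}\otimes\cdots\otimes w_k^{\otimes j_k},\ z_t(x)^{\otimes i}\otimes x^{\otimes j}\big\rangle.$$
The first tensor has norm at most 1. Hence $\|\mathbf E_D[(f-\phi)\,z_t^{\otimes i}\otimes x^{\otimes j}]\|\ge2^{-2m}R$, as required.

The sign vectors are drawn after step 1. By Lemma 4.2, except with probability $(1-\kappa^2)^N\le\alpha^2\epsilon/2$, some candidate has correlation at least $\kappa R\ge\kappa\epsilon$ in absolute value. Its estimate passes the test in step 3. ∎(Lem. 4.3)

We bound the number of rounds as in [12]. A candidate that passes the test has true correlation at least $\alpha$ in absolute value, with the same sign as its estimate. Clipping to $[-1,1]$ does not increase the distance to $f$, and $|\chi|\le1$. The updated function $\phi'$ therefore satisfies
$$\|f-\phi'\|_D^2\le\|f-\phi\|_D^2-2\alpha^2+\alpha^2.$$
Initially $\|f-\phi\|_D^2=1$, so there are at most $\alpha^{-2}+1\le2\alpha^{-2}$ rounds.

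By Lemma 4.3 and a union bound, with probability at least $1-\epsilon$ the algorithm stops with $R<\max\{\epsilon,256d\eta_\gamma\}$. At every point where $\mathrm{sign}(\phi)\ne f$ we have $|f-\phi|\ge1$, so the error is at most $R$.

Finally, each round makes $O(T(d^2+m^2N))$ queries. The function $\phi$ is evaluated by replaying at most $\alpha^{-2}$ updates, each specified by a $d\times d$ matrix and at most $m$ sign vectors. All resources are thus polynomial in $2^m$ and $b/\epsilon$, and (9) gives the stated complexity. ∎

We add two remarks on the theorem.

**Remark 4.4** *Applying the algorithm to $-f$ gives the same guarantee in terms of negatively labeled corner points. By running both versions and comparing their errors, it suffices that either label avoids the corners.*

**Remark 4.5** *The algorithm is also efficient in the bit model. Rounding the entries of $\hat\Sigma_t$ to multiples of $1/(48d^2)$ keeps the operator error below $1/(24d)$, and the entries of $A_t$ then have $O(t\log d)$ bits. The only irrational operation is the square root in $z_t$. The thresholds above leave room to evaluate every query and candidate to within $\tau/4$. For rational $x$, this takes time polynomial in the stated complexity and the length of $x$.*

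Our first corollary makes no assumption on the distribution. A halfspace over $\{-1,1\}^n$ has *weight at most $W$* if it can be written with integer coefficients and threshold whose absolute values sum to at most $W$.

**Corollary 4.6** *Boolean functions of one arbitrary halfspace and $k-1$ halfspaces of weight at most $W$ are SQ learnable over every distribution on $\{-1,1\}^n$ with complexity $(nW)^{O(k^3\log(nW))}\cdot\mathrm{poly}(1/\epsilon)$.*

**Proof:** A halfspace $\langle w,x\rangle\ge\theta$ of weight at most $W$ is the sign of the odd integer $2(\langle w,x\rangle-\theta)+1$. Map $x$ to $(x,1)/\sqrt{n+1}$ and normalize the coefficients. The margin is then at least $\gamma=1/((2W+1)\sqrt{n+1})$. Since $k-1$ of the halfspaces have this margin, there are no $\gamma$-corner points.

Every halfspace over the cube has weight $2^{O(n\log n)}$ [21]. The representation can therefore be chosen to have precision $O(n\log n+\log W)$, and Theorem 4.1 applies. ∎

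The next corollary shows that, for a fixed distribution, the corners can be heavy only for exceptional thresholds.

**Corollary 4.7** *Fix a distribution $D$ over $B_n$, unit vectors $w_1,\ldots,w_k$, thresholds $\theta_i\in[-1,1]$ and $\sigma,\rho\in(0,1]$. Suppose that the first halfspace has precision $b$. Perturb $\theta_2,\ldots,\theta_k$ by independent uniform elements of $[-\sigma,\sigma]$. With probability at least $1-\rho$ over the perturbation, the algorithm learns any Boolean function of the resulting halfspaces over $D$ to error $\epsilon$, with complexity*
$$2^{O(k^5\log^2(n/(\epsilon\sigma\rho)))}\cdot\mathrm{poly}(b).$$

**Proof:** In dimension $n+1$ we can take $s_i=(\langle w_i,x\rangle-\theta_i)/\sqrt{10}$. For fixed $x$ and $i\ge2$, over the perturbation,
$$\mathbf{Pr}[|s_i|<\gamma]\le4\gamma/\sigma,\qquad\mathbf E[\log(1/|s_i|)]\le\log(9/\sigma).$$
Every corner point has $|s_i|<\gamma$ for some $i\ge2$. We average over $x$ and apply Markov's inequality twice. With probability at least $1-\rho$, the corner mass is at most $8k\gamma/(\sigma\rho)$ and the perturbed forms have precision $2k\log(9/\sigma)/\rho$. Now apply Theorem 4.1 with $\gamma=\epsilon\sigma\rho/(2048k(n+1)^k)$. ∎

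For constant $k$ and $\gamma$ the complexity in Theorem 4.1 is polynomial. Together with Theorem 2.2, this gives the following.

**Corollary 4.8** *Fix constants $k$ and $\gamma>0$, a polynomial $b(n)$ and a domain $X\subseteq B_n$. Let $C$ consist of the functions of $k$ halfspaces in which every halfspace has margin $2^{-b(n)}$ on $X$ and no positive point of $X$ is a $\gamma$-corner point. Then $C$ is evolvable distribution-independently with the quadratic loss.*

We do not claim that this evolution is monotone. The quadratic loss cannot be replaced by the Boolean loss. For a suitable $X$ the class contains all halfspaces over the cube, and these are not evolvable distribution-independently with that loss [10].

Finally, the result combines with embeddings. An *efficient embedding with margin $\gamma$* of a class over $\{-1,1\}^n$ is a polynomial-time map into a unit ball under which every concept becomes a halfspace with margin $\gamma$. Classes with inverse-polynomial margin are monotonically evolvable [12, Corollary 4.9]. Allowing exponentially small margin gives strictly more classes [10, 15, 16], including decision lists and all polynomial threshold functions of constant degree. The two kinds can be mixed.

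**Corollary 4.9** *Let $C_1$ have an efficient embedding with margin $2^{-\mathrm{poly}(n)}$, and let $C_2$ have one with margin $1/\mathrm{poly}(n)$. Boolean functions of one concept from $C_1$ and $k-1$ concepts from $C_2$ are SQ learnable distribution-independently with complexity $n^{O(k^3\log n)}\cdot\mathrm{poly}(1/\epsilon)$.*

**Proof:** Concatenate the two embeddings and divide by $\sqrt2$. The resulting representation has polynomial dimension and precision. It has no $\gamma$-corner points for some $\gamma=1/\mathrm{poly}(n)$, so Theorem 4.1 applies. ∎
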